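\documentclass{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tX}{\widetilde X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Avg}{Avg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The null variance of Azadkia--Chatterjee's correlation coefficient stops adapting at log-Lipschitz manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
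Han and Huang showed that, for data with a density on a smooth $m$-dimensional manifold in $\R^d$, the limiting null variance of Azadkia--Chatterjee's coefficient depends on $m$ alone. We determine the regularity this requires, measured by the modulus of continuity of graph charts in which the data have a density. There are two thresholds. Lipschitz charts give convergence, whereas every weaker modulus admits an example whose limit points fill an interval from $2/5$ up to the order of the kissing number of $\R^d$. A modulus $o(t\log(1/t))$ nevertheless gives convergence along a set of sample sizes of logarithmic density one. At the modulus $t\log(1/t)$ this fails for all $m<d$, and the variance can be exponentially large in $d$ at every large sample size.
\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from the law of $(X,Y)\in\R^d\times\R$. Write $R_i$ for the rank of $Y_i$ and $N(i)$ for the index of the nearest neighbor (NN) of $X_i$, with ties broken uniformly at random. The correlation coefficient of \cite{AC} is
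\[
\xi_n=\frac{6}{n^2-1}\sum_{i=1}^n\min\{R_i,R_{N(i)}\}-\frac{2n+1}{n-1}.
\]
Throughout, $Y$ is continuous and independent of $X$, and the law $\mu$ of $X$ has no atoms. We study the null variance $V_n(\mu):=\Var(\sqrt n\,\xi_n)$.

Suppose that $\mu$ has a density with respect to the Hausdorff measure $\mathcal H^m$ on an $m$-dimensional $C^\infty$ manifold. \cite{HH} proved that $V_n(\mu)\to\sigma_m^2:=\frac25+\frac25\mathfrak q_m+\frac45\mathfrak o_m$, where, with $\lambda$ denoting Lebesgue measure on $\R^m$,
\[
\mathfrak q_m=\int e^{-\lambda\{B(0,|w|)\cup B(w,|w|)\}}dw,\qquad
\mathfrak o_m=\iint_{|w_1|\vee|w_2|<|w_1-w_2|}e^{-\lambda\{B(w_1,|w_1|)\cup B(w_2,|w_2|)\}}dw_1dw_2 .
\]
They also showed that $\sup_m\sigma_m^2<\infty$. We ask how rough the manifold can be before this adaptivity is lost.

Fix $1\le m<d$. A \emph{modulus} is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We write $f\in C^\omega$ if $|f(u)-f(u')|$ is at most a constant times $\omega(|u-u'|)$. For $\omega(t)=t\log(2+1/t)$ we call $f$ \emph{log-Lipschitz}. Such a map is locally H\"older of every exponent below one.

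\begin{assumption}\label{ass}
The law $\mu$ is absolutely continuous with respect to a countable sum of measures, each of which is the image of $\lambda$ under a map $u\mapsto\Theta(u,f(u))$, with $\Theta$ orthogonal and $f:\R^m\to\R^{d-m}$ in $C^\omega$.
\end{assumption}

The hypotheses of Han and Huang imply Assumption \ref{ass} with $\omega(t)=t$. Our examples need only one chart: $\mu_f$ denotes the law of $(U,f(U))$ with $U$ uniform on $[0,1]^m$. If $f\in C^\omega$, then $\mu_f$ satisfies Assumption \ref{ass}. It is also absolutely continuous with respect to $\mathcal H^m$ on the graph of $f$, because projections do not increase $\mathcal H^m$.

Call $\mu$ \emph{tie-free} if $|X_1-X_2|\ne|X_1-X_3|$ almost surely. The worst null variance in the absence of any manifold structure is
\[
v_d^*:=\limsup_{n\to\infty}\ \sup\{V_n(\mu):\ \mu\text{ is a tie-free law on }\R^d\}.
\]
Let $\tau_d$ be the kissing number, the largest number of unit vectors in $\R^d$ with mutual distances at least one. It satisfies $(2/\sqrt3)^{d-o(d)}\le\tau_d\le3^d$ \citep{Wy}. The letter $c$ denotes positive universal constants.

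\begin{theorem}[Threshold for most sample sizes]\label{main}
Let $1\le m<d$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If Assumption \ref{ass} holds with $\omega(t)=o(t\log(1/t))$ as $t\to0$, then
\begin{equation}\label{logavg}
\lim_{\bar n\to\infty}\frac1{\log\bar n}\sum_{n=2}^{\bar n}\frac{|V_n(\mu)-\sigma_m^2|}{n}=0 .
\end{equation}
Equivalently, $V_n(\mu)\to\sigma_m^2$ along a set of integers of logarithmic density one.
\item For every $v\in[\frac25,v_d^*]$ and $\epsilon>0$ there is a log-Lipschitz $f$ such that $|V_n(\mu_f)-v|\le\epsilon$ on a set of $n$ of positive lower logarithmic density. Since $\sigma_m^2>\frac25$, \eqref{logavg} fails for some log-Lipschitz $f$.
\item There is a log-Lipschitz $f$ such that
\[
\liminf_{n\to\infty}V_n(\mu_f)\ge\frac{c\,\tau_d}{md\log d}.
\]
\end{enumerate}
\end{theorem}

The exceptional set in part (a) can be removed only in the Lipschitz case. Since $\omega(t)/t$ is monotone, the next theorem covers every modulus.

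\begin{theorem}[Threshold for all sample sizes]\label{second}
Let $1\le m<d$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If Assumption \ref{ass} holds with $\omega(t)=O(t)$, then $V_n(\mu)\to\sigma_m^2$.
\item If $\omega(t)/t\to\infty$ as $t\to0$, there is $f\in C^\omega$ such that $\mu_f$ is tie-free and the set of limit points of $V_n(\mu_f)$ is exactly $[\frac25,v_d^*]$.
\item We have $c\,\tau_d\le v_d^*\le\frac45\tau_d$.
\end{enumerate}
\end{theorem}

No law has a limit point below $\frac25$. Thus a single almost Lipschitz curve produces every limit point that any tie-free law on $\R^d$ can produce.

\begin{remark}
These results determine limit laws as well. By \citet[Theorem 1.1]{LH}, $(\xi_n-\E\xi_n)/\sqrt{\Var\xi_n}$ is asymptotically standard normal if the distribution function of $(X,Y)$ is fixed and continuous and $Y$ is not almost surely a function of $X$. Continuity holds here after a generic rotation of $X$, which leaves $\xi_n$ unchanged, and $\E\xi_n=-1/(n-1)$. So $\sqrt n\,\xi_n$ converges in law to $\N(0,v)$ along any subsequence on which $V_n\to v$. In the example of Theorem \ref{main}(c), the one-sided test calibrated by $\sigma_m$ therefore has asymptotic size close to $1/2$ when $d$ is large.
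\end{remark}

\begin{remark}
On a non-Lipschitz graph, having a density in the chart is in general stronger than being absolutely continuous with respect to $\mathcal H^m$. Our examples have both properties. Theorem \ref{main}(a) is proved only under the stronger one.
\end{remark}

\subsection{Literature review}

The closest earlier results are of three kinds.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item The limit of $V_n$ was computed by \cite{SDH} for Lebesgue densities and by \cite{HH} on smooth manifolds. \cite{GHL} treat dependent pairs with a continuous Lebesgue density for $X$. \cite{PY} proved laws of large numbers for general NN functionals on $C^1$ manifolds. Theorem \ref{second}(a) is a routine extension of this work, included to locate the threshold.
\item \cite{DGS} and \cite{LH} obtained normal limits with data-dependent normalizations. These do not require $V_n$ to converge, and our examples do not affect them.
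\item \citet[Theorem 7]{HLW} showed that the null variance of their multivariate version of $\xi_n$ fails to converge for the Cantor distribution. \cite{HS} constructed NN graphs with diverging degrees in infinite dimension.
\end{enumerate}
In contrast to (3), our examples have bounded densities on topological manifolds of any prescribed dimension $m<d$. Their regularity is optimal, and we identify the whole range of limit points. In contrast to (1), Theorem \ref{main}(a) does not need tangent planes to exist anywhere.

Several ideas in the proofs come from elsewhere. Bounding the number of non-flat scales by an energy is the method of quantitative differentiation; see \cite{Do}. That maximal entropy forces uniformity at most scales is a principle used by \cite{Ho}; see also \cite{KSS}. Our adaptive Gaussian observations are a discrete form of the stochastic localization of \cite{El}. Theorem \ref{second}(b) is in the spirit of the measures with all possible tangents of \cite{ON} and \cite{Sa}. Averaging a spherical code over caps is a classical device \citep{KL}.

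\subsection{Proof sketch}

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $d$. Put
\[
W_n:=\#\{i:N(N(i))=i\}+2\,\#\{(i,j):i\ne j,\ N(i)=N(j)\},\qquad v_n(\mu):=\tfrac25\big(1+\E W_n/n\big).
\]
The first lemma is a uniform version of a computation in \cite{SDH}. It allows us to work with $v_n$ in place of $V_n$.

\begin{lemma}\label{var}
Uniformly over nonatomic laws, $V_n=v_n+O(1/n)$ and $\frac25\le v_n\le\frac45\tau_d$. Adding or deleting a point changes $W_n$ by at most $C$. Consequently $|v_{n+1}-v_n|\le C/n$ and $|v_n(\mu)-v_n(\mu')|\le C\|\mu-\mu'\|_{\rm TV}$.
\end{lemma}

We begin with the positive results.

\begin{definition}
Fix a metric, bounded by one, for vague convergence of Radon measures on $\R^d$. For $x\in\operatorname{supp}\mu$, let $\alpha_\mu(x,r)$ be the distance from $\mu(x+r\,\cdot)/\mu(B(x,r))$ to the compact set of \emph{flat measures}. These are the multiples of $\mathcal H^m$ on $m$-dimensional linear subspaces that give mass one to the unit ball.
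\end{definition}

\begin{lemma}\label{local}
One can write $v_n(\mu)=\E z_n(X)$, with $0\le z_n\le C$, so that the following holds. For each $\epsilon>0$ there are $\eta>0$ and $n_0$ such that $|z_n(x)-\sigma_m^2|\le\epsilon$ whenever $n\ge n_0$ and some $r$ satisfies $\alpha_\mu(x,r)<\eta$ and $1\le n\mu(B(x,r))\le4^m$.
\end{lemma}

\begin{theorem}[Flatness at most scales]\label{flat}
If Assumption \ref{ass} holds with $\omega(t)=o(t\log(1/t))$, then $T^{-1}\sum_{j=1}^T\E\,\alpha_\mu(X,2^{-j})\to0$ as $T\to\infty$.
\end{theorem}

Over the first $T$ scales, the graph behaves as if it had Lipschitz constant $L=o(T)$. The usual quadratic energy is of order $L^2$, which is too large. We use a convex energy of linear growth instead. It controls the graph only on ellipsoids adapted to its slope, and an entropy argument then passes from these ellipsoids to balls in $\R^d$.

The examples are built by planting a finite configuration in a graph. Take points $w_i=(w_i',w_i'')\in\R^m\times\R^{d-m}$, $i=1,\dots,K$, and an integer $a\ge\max\{\sqrt d,\max_i|w_i|\}$. Put $p=9a$ and $H=a+p^{m+1}$. Cut each cube $z+[0,1)^m$, $z\in\Z^m$, into $K$ equal slabs along the first coordinate. For $\gamma\in\Z^m$, the \emph{group} $\gamma$ is the union over $i$ of the $i$th slab of the cube with $z=\gamma+\lfloor w_i'\rfloor$. The groups partition $\R^m$, and each has volume one. Let $\chi(\gamma)\in\{0,\dots,p^m-1\}$ enumerate the residue classes of $\gamma$ modulo $p$, and fix a unit vector $e\in\R^{d-m}$.

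\begin{definition}
The \emph{pattern} of $w_1,\dots,w_K$ is the function $g$ equal to $w_i''+p\chi(\gamma)e$ on the $i$th slab of group $\gamma$. For $\delta>0$ and an integer $\ell\ge1$, a Borel map $F$ is a \emph{$(\delta,\ell)$-copy} of $g$ on a set $D$ if
\[
|F(u)-h(u)-\delta g(u/\delta)|\le\delta\quad\text{for all }u\in D,
\]
for some $h$ that is constant on each cube of the grid $\ell\delta\Z^m$.
\end{definition}

All grid cubes are half-open. Note that $|g|\le H$ and that $g$ is constant on the cubes of $K^{-1}\Z^m$. Call $v$ \emph{attainable} if $v_{n_k}(\mu_k)\to v$ for some tie-free laws $\mu_k$ on $\R^d$ and some $n_k\to\infty$.

\begin{lemma}[One scale]\label{copy}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Let $v$ be attainable and $0<\epsilon\le\frac12$. There are a pattern and an integer $n_*$ with the following property for every large $\ell$ and then every small $\delta$. If $F$ agrees with a $(\delta,\ell)$-copy on $[0,1]^m$ outside a set of measure at most $\epsilon$, and $|n\delta^m-n_*|\le\epsilon n_*$, then $|v_n(\mu_F)-v|\le C\epsilon$.
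\item There is a pattern with $K\le\tau_d+1$ and $a=\lceil20d^{3/2}\rceil$ with the following property for every box $D\subset[0,1]^m$ and then every small $\delta$. If $F$ is a $(\delta,8H)$-copy on $D$, and $K\le n\delta^m\le2K$, then $v_n(\mu_F)\ge c\,\tau_d\lambda(D)$.
\end{enumerate}
\end{lemma}

Any modulus weaker than Lipschitz leaves room for copies at a sparse sequence of scales. One logarithm leaves room for a geometric sequence.

\begin{lemma}[All scales]\label{scales}
Given a pattern, an integer $\ell\ge8H$ and $\epsilon>0$, put $b=K\ell$. There is a bounded log-Lipschitz $f:\R^m\to\R^{d-m}$ which, for every large $j$, agrees with a $(b^{-j},\ell)$-copy on $\R^m$ outside a $\Z^m$-periodic set of density at most $\epsilon$.
\end{lemma}

\section{Proofs}

Two devices will be used more than once.

\emph{Localization.} Under Assumption \ref{ass}, $\mu$ is a countable sum of restrictions $\mu|_E$, each absolutely continuous with respect to the law $\nu$ of some $\Theta(U,f(U))$ with $U\sim\N(0,I_m)$. By the Lebesgue--Besicovitch differentiation theorem, for $\mu$-almost every $x\in E$ there is $\theta_x\in(0,\infty)$ such that
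\begin{equation}\label{loc}
|\mu-\theta_x\nu|(B(x,r))=o\big(\nu(B(x,r))\big)\quad\text{as }r\to0 .
\end{equation}
If $r_k\to0$ and $\alpha_\nu(x,r_k)\to0$, then $\nu(B(x,Rr_k))/\nu(B(x,r_k))$ is bounded for each $R$. Hence \eqref{loc} gives $\alpha_\mu(x,r_k)\to0$.

\emph{Staircases.} The \emph{$\eta$-staircase} of the grid $s\Z^m$ is the map of $\R^m$ that acts on each coordinate as follows. It fixes $s\Z$, sends the middle $(1-\eta)$-portion of each grid interval to its midpoint, and is linear in between. It is $\eta^{-1}$-Lipschitz and moves points by at most $s\sqrt m$. Its \emph{plateau} is the set of points sent to the center of their cube, and has density at least $1-m\eta$.

\subsection{Proof of Theorem \ref{main}}

\begin{proof}[Proof of (a)]
Put $n_j(x)=1/\mu(B(x,2^{-j}))$, which increases to infinity. A ball of small radius $r$ centered on the graph has a preimage containing a ball of radius of order $r/\log(1/r)$. With \eqref{loc}, this gives
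\begin{equation}\label{dim}
\log n_j(x)\le(m+o(1))\,j\log2\quad\text{for $\mu$-almost every }x .
\end{equation}
Fix $\epsilon\in(0,\frac12)$, and call $j$ \emph{good} for $x$ if $\alpha_\mu(x,2^{-j})<\eta$. Here $\eta$ is as in Lemma \ref{local}, reduced so that $n_{j+1}/n_j\in[2^{m-\epsilon},4^m]$ for good $j$. If $j$ is good and large, every integer $n\in[n_j,n_{j+1})$ satisfies $|z_n(x)-\sigma_m^2|\le\epsilon$. The sum of $1/n$ over this interval is at least $(m-\epsilon)\log2-1/n_j$, and different $j$ give disjoint intervals.

Take $T=\lfloor(1-\epsilon)m^{-1}\log_2\bar n\rfloor$. By \eqref{dim}, $n_{T+1}(X)\le\bar n$ with probability tending to one. By Theorem \ref{flat}, all but $o_P(T)$ of the indices $j\le T$ are good for $X$. The sum of $1/n$ over the $n\le\bar n$ with $|z_n(X)-\sigma_m^2|\le\epsilon$ is thus at least $(1-2\epsilon-o_P(1))\log\bar n$. Since $z_n$ is bounded, the upper limit of the average in \eqref{logavg} is at most $C\epsilon$.
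\end{proof}

\begin{proof}[Proof of (b)]
By Theorem \ref{second}(b), whose proof does not use Theorem \ref{main}, $v$ is attainable. Apply Lemma \ref{scales} to the pattern of Lemma \ref{copy}(a), with $\ell$ large. Then $|v_n(\mu_f)-v|\le C\epsilon$ whenever $j$ is large and $(1-\epsilon)n_*b^{jm}\le n\le(1+\epsilon)n_*b^{jm}$. These $n$ have positive lower logarithmic density, and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of (c)]
Apply Lemma \ref{scales} to the pattern of Lemma \ref{copy}(b), with $\ell=8H$, to obtain $f$. Put $M=\lceil m\log_2b\rceil$. This number does not depend on $\epsilon$, and $M\le c^{-1}md\log d$ because $\tau_d\le3^d$.

Choose pairwise separated boxes $D_0,\dots,D_{M-1}\subset[0,1]^m$, each of volume $1/(2M)$. Using Lipschitz cutoffs, form a log-Lipschitz $F$ that equals $2^{-r/m}f(2^{r/m}\,\cdot)$ on $D_r$. For every large $n$ there are $r<M$ and a large $j$ such that $\delta=2^{-r/m}b^{-j}$ satisfies $K\le n\delta^m\le2K$. After modification on a set of measure at most $2^m\epsilon$, the map $F$ is a $(\delta,\ell)$-copy on $D_r$. Lemmas \ref{var} and \ref{copy}(b) give $v_n(\mu_F)\ge c\tau_d/(2M)-C\epsilon$. Now take $\epsilon$ small.
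\end{proof}

\subsection{Proof of Theorem \ref{second}}

\begin{proof}[Proof of (a)]
If $f$ is differentiable at $u$ and $x=\Theta(u,f(u))$, then $\alpha_\nu(x,r)\to0$ as $r\to0$. By Rademacher's theorem and \eqref{loc}, $\alpha_\mu(x,r)\to0$ for $\mu$-almost every $x$. Thus, for every $\epsilon$, all large $j$ are good for $x$ in the sense of the preceding subsection. Hence $z_n(x)\to\sigma_m^2$, and bounded convergence applies.
\end{proof}

\begin{proof}[Proof of (b)]
The value $v_d^*$ is attainable by definition. To attain $\frac25$, let $X=(e^{\theta U},0,\dots,0)$ with $U$ uniform on $[0,1]$. For fixed $n\ge3$ and $\theta\to\infty$, with probability tending to one all consecutive order statistics have ratio greater than two. Every point but the smallest then has its predecessor as NN, so $W_n=6$.

Let $\mathcal B$ be the closure of the polynomial maps in the Banach space $C^\omega([0,1]^m;\R^{d-m})$. Since $\omega(t)/t\to\infty$, uniform convergence with bounded Lipschitz constants implies convergence in this space. In particular, $\mathcal B$ contains all Lipschitz maps.

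Fix $v\in\{\frac25,v_d^*\}$, $\epsilon\in(0,\frac12]$ and $n_1$. We claim that
\[
\mathcal U=\{f\in\mathcal B:\ |v_n(\mu_f)-v|\le C\epsilon\text{ for some }n\ge n_1\}
\]
has dense interior. Take $g$, $n_*$ and a large $\ell$ from Lemma \ref{copy}(a). Averaging $g$ over small cubes gives a bounded Lipschitz map $\tilde g$ that equals $g$ outside a periodic set of density less than $\epsilon/3$. Let $f_0$ be a polynomial on $[0,1]^m$, extended to a Lipschitz map on $\R^m$. Let $\pi_\delta$ be the $\epsilon/(3m)$-staircase of $\ell\delta\Z^m$, and put
\[
F_\delta=f_0\circ\pi_\delta+\delta\tilde g(\cdot/\delta).
\]
As $\delta\to0$, $F_\delta\to f_0$ uniformly with bounded Lipschitz constants, hence in $\mathcal B$. For small $\delta$, every $f\in\mathcal B$ with $\|f-F_\delta\|_\infty\le\delta$ agrees with a $(\delta,\ell)$-copy outside a set of measure at most $\epsilon$. Taking $n=\lceil n_*\delta^{-m}\rceil$ shows that $f\in\mathcal U$. This proves the claim.

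The probability under $\mu_f$ that $|X_1-X_2|=|X_1-X_3|$ is upper semicontinuous in $f$, by Fatou's lemma. It vanishes for polynomial $f$, because the event is then the zero set of a nonzero polynomial. So the maps with $\mu_f$ tie-free form a dense $G_\delta$ in $\mathcal B$. By Baire's theorem, one of them has both $\frac25$ and $v_d^*$ as limit points of $v_n(\mu_f)$. Since $v_{n+1}-v_n\to0$, every intermediate value is a limit point. There are no others, by Lemma \ref{var} and the definition of $v_d^*$.
\end{proof}

\begin{proof}[Proof of (c)]
The upper bound is in Lemma \ref{var}. For the lower bound, apply Lemma \ref{copy}(b) to $F=\delta g(\cdot/\delta)$ on $D=[0,1]^m$ and let $\delta\to0$. Each $\mu_F$ is tie-free, by the polynomial argument above applied on the cubes where $F$ is constant.
\end{proof}

\subsection{Proof of Theorem \ref{flat}}

We need a matrix inequality. Matrix norms and inner products are Frobenius. For a $d\times m$ matrix $M$ with $M^\top M\succeq I_m$, write
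\[
P=(M^\top M)^{1/2},\qquad O=MP^{-1},\qquad\Pi=OO^\top,\qquad\Pi^\perp=I_d-\Pi,\qquad A=\Pi^\perp+OP^{-1/2}O^\top .
\]
Primes and subscripts on $M$ carry over to these matrices.

\begin{lemma}\label{matrix}
There is $\Lambda\ge1$, depending only on $m$, such that $\Psi(M)=\Lambda\tr P-\log\det P$ has the following property. For any two such matrices $M,M'$, the number
\[
\beta=\beta(M',M):=\Psi(M')-\Psi(M)-\langle\nabla\Psi(M),M'-M\rangle
\]
is nonnegative and, with $\bar\beta=C(\sqrt\beta+\beta)$,
\[
e^{-\bar\beta}P\preceq P'\preceq e^{\bar\beta}P,\qquad\tr(P^{-1}P')\le C(1+\beta),\qquad\|A(M'-M)P^{-1/2}\|\le\bar\beta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{flat}]
By localization, it suffices to treat $X=\varphi(U)$, where $\varphi(u)=(u,f(u))$ and $U\sim\N(0,I_m)$. Let $\varphi_T=\varphi*\N(0,16^{-T}I_m)$. The inequality $\omega(\theta t)\le(1+\theta)\omega(t)$ gives
\[
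\|\varphi-\varphi_T\|_\infty=o(T4^{-T}),\qquad L:=\sup\|\nabla\varphi_T\|=o(T).
\]
We write $\Avg$ for the average over $i=1,\dots,T$. Convergence in probability refers to $T\to\infty$, with $i$ drawn uniformly from this range and independently of everything else.

\medskip\noindent\emph{Step 1: adaptive observations.}
We define a filtration $(\F_j)_{j\ge0}$, with $\F_0$ trivial, such that $U$ given $\F_j$ has a normal law $\N(a_j,\Sigma_j)$. Put
\[
b_j=\E[\varphi_T(U)\mid\F_j],\qquad M_j=\E[\nabla\varphi_T(U)\mid\F_j],\qquad S_j=2^jP_j^{1/2}(U-a_j).
\]
The top block of $M_j$ is $I_m$, so $P_j\succeq I_m$. Let $\F_{j+1}$ be generated by $\F_j$ and $S_j+Z_j$, where $Z_j$ is a new independent standard normal vector. By Bayes' formula the conditional law stays normal, with $\Sigma_{j+1}^{-1}=\Sigma_j^{-1}+4^jP_j$. Thus
\begin{equation}\label{cov}
\Sigma_{j+1}\preceq4^{-j}P_j^{-1}.
\end{equation}
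In particular, $a_j\to U$ and $b_j\to\varphi_T(U)$ almost surely.

Since $(M_j)$ is a bounded martingale, $\E\beta(M_j,M_i)=\E\Psi(M_j)-\E\Psi(M_i)$ for $i\le j$. Also $0\le\Psi(M_j)\le CL$. Telescoping gives
\begin{equation}\label{energy}
\sum_{i\ge0}\E\beta(M_{i+k},M_i)\le CkL\qquad(k\ge1).
\end{equation}

Write $\beta_l=\beta(M_{l+1},M_l)$, and note that $\bar\beta\le\frac12\log2+C\beta$. By Lemma \ref{matrix} there is therefore $\theta=\theta(d)>0$ such that
\[
\sup_{j\ge i-1}\frac{1}{j-i+2}\sum_{l=i-1}^j\beta_l\le\theta
\quad\Longrightarrow\quad P_l\succeq2^{i-l-2}P_i\ \text{ for all }l\ge i-1 .
\]
By the Hardy--Littlewood maximal inequality on $\Z$, the hypothesis fails for at most $C\sum_l\beta_l$ indices $i$. Define
\[
\Omega_{ij}=\{\Sigma_j\preceq8\cdot4^{-i}2^{i-j}P_i^{-1}\}\in\F_j\quad(j\ge i),\qquad\Omega_i=\bigcap_{j\ge i}\Omega_{ij}.
\]
Then \eqref{cov} and \eqref{energy} give $\Avg\mathrm P(\Omega_i^c)\le CL/T\to0$.

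\medskip\noindent\emph{Step 2: affine approximation.}
Given $\F_j$, the matrix $\Sigma_{j+1}$ is known and $a_{j+1}\sim\N(a_j,\Sigma_j-\Sigma_{j+1})$. Moreover $b_{j+1}=h(a_{j+1})$ and $M_{j+1}=\nabla h(a_{j+1})$, where $h=\varphi_T*\N(0,\Sigma_{j+1})$. The Gaussian $L^1$ Poincar\'e inequality \citep{Pi} states that $\E|F(Z)-\E F(Z)|\le C\,\E\|\nabla F(Z)\Sigma^{1/2}\|$ for smooth Lipschitz $F$ and normal $Z$ with covariance $\Sigma$. For $j\ge i$ it yields
\[
\E\Big[\big|A_i\{b_{j+1}-b_j-M_i(a_{j+1}-a_j)\}\big|\ \Big|\ \F_j\Big]\le C\,\E\Big[\big\|A_i(M_{j+1}-M_i)\Sigma_j^{1/2}\big\|\ \Big|\ \F_j\Big].
\]
Multiply by $2^i\mathbf 1_{\Omega_{ij}}$ and sum over $j\ge i$. By Lemma \ref{matrix} and \eqref{energy},
\[
\Avg\E\Big[2^i\big|A_i\{\varphi_T(U)-b_i-M_i(U-a_i)\}\big|\,\mathbf 1_{\Omega_i}\Big]\le C\sum_{k\ge1}2^{-k/2}\Big(\sqrt{kL/T}+kL/T\Big)\to0 .
\]
We may replace $\varphi_T(U)$ by $X$. Since $A_iM_i=O_iP_i^{1/2}$, applying $O_i^\top$ and $\Pi_i^\perp$ gives, in probability,
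\begin{equation}\label{affine}
S_i-2^iP_i^{-1/2}O_i^\top(X-b_i)\to0,\qquad2^{i+s}\,\Pi_i^\perp(X-b_i)\to0 .
\end{equation}
The second limit holds for every fixed $s$. It therefore holds for some integers $s=s_T\to\infty$ with $s=o(T)$, which we now fix. From here on, $j=i+s$.

\medskip\noindent\emph{Step 3: counting information.}
Let $\mathsf B$ be an independent Brownian motion in $\R^d$, and put $\tX_k=X+\mathsf B(4^{-k})$. Then $\tX_k$ equals $\tX_{k+1}$ plus independent noise. Let $\mathcal I$ denote mutual information. We use the Gaussian channel bound
\begin{equation}\label{channel}
\mathcal I(U;S+Z\mid\mathcal G)\le\tfrac12\E\big|S-\E[S\mid\mathcal G]\big|^2,
\end{equation}
valid when $S$ is a function of $(U,\mathcal G)$ and $Z$ is standard normal and independent of $(U,\mathcal G)$. We first show that
\begin{equation}\label{info}
mk\log2\le\mathcal I(U;\tX_k)\le mk\log2+o(k).
\end{equation}
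The first $m$ coordinates of $\tX_k$ give the lower bound. For the upper bound, round $U$ to a point $\hat U$ of the grid of mesh $2^{-k}/k$. The entropy of $\hat U$ is $mk\log2+O(\log k)$. For large $k$ we have $|X-\varphi(\hat U)|\le C2^{-k}$, so $\mathcal I(U;\tX_k\mid\hat U)\le C$ by \eqref{channel}.

By the chain rule, $\mathcal I(U;\F_{i+1},\tX_{j+1})-\mathcal I(U;\F_i,\tX_j)=u_i+w_i$, where
\[
u_i=\mathcal I(U;\tX_{j+1}\mid\F_i,\tX_j),\qquad w_i=\mathcal I(U;S_i+Z_i\mid\F_i,\tX_{j+1}).
\]
Since $\F_1$ and $\tX_{1+s}$ are independent given $U$, we have $\mathcal I(U;\F_1,\tX_{1+s})\le C\log(1+L)+Cs=o(T)$. Summing over $i$ and using \eqref{info} gives $\Avg(u_i+w_i)\ge m\log2-o(1)$.

We claim that $\Avg w_i\to0$. Since $s\to\infty$, the first limit in \eqref{affine} persists with $\tX_{j+1}$ in place of $X$. So $S_i$ is approximated in probability by a function of $(\F_i,\tX_{j+1})$. Given $\F_i$, the vector $S_i$ is centered normal with total variance at most $4\tr(P_{i-1}^{-1}P_i)\le C(1+\beta_{i-1})$. As $\Avg\E\beta_{i-1}\to0$, the variables $|S_i|^2$ are uniformly integrable. Projecting the approximation onto a large ball now shows that $\Avg\E|S_i-\E[S_i\mid\F_i,\tX_{j+1}]|^2\to0$. The claim follows from \eqref{channel}, and hence
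\begin{equation}\label{lower}
\Avg u_i\ge m\log2-o(1).
\end{equation}

\medskip\noindent\emph{Step 4: from information to flatness.}
Put $G=2^j(X-\tX_j)$, which is standard normal and independent of $(U,\F_i)$. By the Brownian bridge decomposition,
\[
\Xi:=\tfrac43\,2^j(\tX_{j+1}-\tX_j)=G+Z/\sqrt3,
\]
where $Z$ is standard normal and independent of $(U,\F_i,\tX_j)$. Let
\[
y=\E[\Pi_i^\perp G\mid\F_i,\tX_j],\qquad Q=\N(y,\ \Pi_i+I_d/3).
\]
By \eqref{affine}, $\Pi_i^\perp G-2^j\Pi_i^\perp(b_i-\tX_j)\to0$ in probability. Uniform integrability, used as above, gives $\Avg\E|\Pi_i^\perp G-y|^2\to0$. Since $Q$ is determined by $(\F_i,\tX_j)$ and $\E|\Pi_iG|^2=m$, the formula for the relative entropy of two normal laws gives
\[
u_i+\E\KL\big(\mathrm{Law}(\Xi\mid\F_i,\tX_j)\,\big\|\,Q\big)=\E\KL\big(\N(G,I_d/3)\,\big\|\,Q\big)=m\log2+\tfrac32\E|\Pi_i^\perp G-y|^2 .
\]
By \eqref{lower}, the relative entropy on the left tends to zero on average. Furthermore,
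\[
\mathcal I(\F_i;\Xi\mid\tX_j)=\mathcal I(U;\tX_{j+1})-\mathcal I(U;\tX_j)-u_i
\]
tends to zero on average, by \eqref{info} and \eqref{lower}. Let $\rho=\mathrm{Law}(G\mid\tX_j)$. Two applications of Pinsker's inequality show that
\begin{equation}\label{tv}
\|\rho*\N(0,I_d/3)-Q\|_{\rm TV}+|\Pi_i^\perp G-y|\to0\quad\text{in probability}.
\end{equation}

Consider any sequence of outcomes along which the left side of \eqref{tv} tends to zero and $G$ is bounded. Pass to a subsequence on which $(G,y,\Pi_i)\to(G_\infty,y_\infty,\Pi_\infty)$. Characteristic functions show that $\rho\to\N(y_\infty,\Pi_\infty)$ weakly. By Bayes' formula,
\[
\rho(dz)\propto e^{-|z|^2/2}\,\mu(\tX_j+2^{-j}dz).
\]
Since $\Pi_\infty y_\infty=0$, suitable multiples of $\mu(\tX_j+2^{-j}\,\cdot)$ converge vaguely to $\mathcal H^m$ on the plane $y_\infty+\operatorname{range}\Pi_\infty$. This plane contains $G_\infty$, and $X=\tX_j+2^{-j}G$. Therefore $\alpha_\mu(X,2^{-j})\to0$ along the sequence.

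As $G$ is tight, we conclude that $\alpha_\mu(X,2^{-i-s})\to0$ in probability. Since $s=o(T)$, the theorem follows.
\end{proof}

\section{Proofs of the remaining results}

\subsection{Proof of Lemma \ref{var}}

\begin{proof}
Two points with the same NN subtend an angle of at least $60^\circ$ at it, so all in-degrees are at most $\tau_d$. Write $W_n=W'+2W''$ for the two counts in its definition. Then $W'\le n$ and $W''\le(\tau_d-1)n$, which gives the bounds on $v_n$.

Break ties using independent uniform labels on ordered pairs of indices, and keep the labels when points are added or deleted. Deleting a point then redirects at most $\tau_d$ edges, so it changes $W_n$ by at most $C$. The two consequences follow by coupling the samples.

Given the graph, the ranks form a uniform permutation. Put $\Delta_{ij}=\min\{R_i,R_j\}-(n+1)/3$. Then $\E\Delta_{12}=0$, $\E\Delta_{12}^2=n^2/18+O(n)$ and $\E\Delta_{12}\Delta_{13}=n^2/45+O(n)$. The identity $\sum_{i<j}\Delta_{ij}=0$ gives $\E\Delta_{12}\Delta_{34}=-4n/45+O(1)$. Among ordered pairs of edges, $n+W'$ share two vertices, $W''+2(n-W')$ share exactly one, and $n^2-O(n)$ share none. Hence
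\[
V_n=\frac{36}{n}\,\E\Big[\frac{n+W'}{18}+\frac{W''+2n-2W'}{45}-\frac{4n}{45}\Big]+O(1/n)=v_n+O(1/n).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{local}}

\begin{proof}
Put $r_i=|X_i-X_{N(i)}|$. We charge each pair with a common NN to the member with the longer edge:
\[
\zeta_i=\mathbf 1\{N(N(i))=i\}+2\sum_{j\ne i:\,N(j)=N(i)}\big(\mathbf 1\{r_j\le r_i\}+\mathbf 1\{r_j<r_i\}\big).
\]
Then $\sum_i\zeta_i=W_n$ and $\zeta_i\le C$, and $\zeta_i$ is determined by the points and labels in the closed ball $B(X_i,3r_i)$. Define $z_n(x)=\frac25(1+\E[\zeta_1\mid X_1=x])$.

Suppose that the assertion fails along a sequence with $n\to\infty$ and $\alpha_\mu(x,r)\to0$. Along a subsequence, the points $(X_j-x)/r$, $j\ge2$, converge in law to a homogeneous Poisson process of positive intensity on an $m$-dimensional subspace. This process has no ties, so the bounded local functional $\zeta_1$ converges in mean. By scale invariance we may take the intensity to be one. Mecke's formula then gives $\mathfrak q_m$ for the first term of $\zeta_1$ and $4\cdot\mathfrak o_m/2$ for the second. Thus $z_n(x)\to\sigma_m^2$, a contradiction.
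\end{proof}

\subsection{Proof of Lemma \ref{copy}}

\begin{proof}
Let $F$ be a $(\delta,\ell)$-copy on a box $D$, and scale all groups and slabs by $\delta$. Call group $\gamma$ \emph{interior} if $\delta(\gamma+[-p,p]^m)$ lies in $D$ and in a single cube of $\ell\delta\Z^m$. As $\delta\to0$, the interior groups have total volume at least $(1-2mp/\ell)\lambda(D)-o(1)$.

Fix an interior group $\gamma$. Subtract the local value of $h$ and divide all lengths by $\delta$. The points $t_{\gamma'}=(\gamma',p\chi(\gamma')e)$, $\gamma'\in\Z^m$, are at mutual distances at least $p=9a$. Over $\gamma+[-p,p]^m$, the part of the graph above the $i$th slab of any group $\gamma'$ lies within $\sqrt{m+1}\le\sqrt d$ of $t_{\gamma'}+w_i$. So the graph above group $\gamma$ lies within $2a$ of $t_\gamma$, and the rest of the graph is at distance at least $7a$ from $t_\gamma$. Consequently, if an interior group contains at least two sample points, it contains all their nearest neighbors.

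\medskip\noindent(a) By Lemma \ref{var} we may assume that $F$ itself is a copy. Choose a tie-free $\mu$ and $n_*\ge\epsilon^{-2}$ with $|v_{n_*}(\mu)-v|\le\epsilon$. The count $W_{n_*}$ is bounded and is locally constant near $\mu^{n_*}$-almost every configuration. So there is $\theta>0$ such that $|v_{n_*}(\nu)-v|\le2\epsilon$ for every nonatomic $\nu$ within Prokhorov distance $2\theta$ of $\mu$. Choose $x_1,\dots,x_K$ whose empirical measure is within $\theta$ of $\mu$, and put $w_i=\sqrt d\,x_i/\theta$. Up to a similarity, the conditional law of $X$ in each interior group is then such a $\nu$.

The number $k$ of sample points in an interior group is binomial with parameters $n$ and $\delta^m$, so $\E|k-n_*|\le\epsilon n_*+\sqrt{2n_*}\le3\epsilon n_*$. Compute the count $W$ within the group, taking it to be zero if $k\le1$. By Lemma \ref{var}, its mean is $n_*(\frac52v-1+O(\epsilon))$.

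For large $\ell$ and small $\delta$ there are $(1+O(\epsilon))n/n_*$ interior groups. Delete the points that lie outside them or are alone in their group. This removes $O(\epsilon n)$ points in expectation, and the remaining NN graph is the disjoint union of the graphs of the groups. Hence $\E W_n=n(\frac52v-1+O(\epsilon))$.

\medskip\noindent(b) Take $\tau_d$ unit vectors at mutual distances at least one. Let $\vartheta$ be uniform on the sphere and $t=(2d)^{-1/2}$. For a unit vector $x$, we have $\E\langle x,\vartheta\rangle^2=1/d$ and $\E\langle x,\vartheta\rangle^4\le3/d^2$. The Paley--Zygmund inequality and symmetry give $\mathrm P(\langle x,\vartheta\rangle\ge t)\ge1/24$. So for some $\vartheta$, at least $\tau_d/24$ of the vectors satisfy $|x-t\vartheta|^2\le1-t^2$.

We thus obtain points $y_2,\dots,y_K$, with $K-1=\max\{2,\lceil\tau_d/24\rceil\}$, of norm at most $1-1/(4d)$ and at mutual distances at least one. (When $K=3$, take two opposite vectors of length $\frac12$.) Put $w_1=0$ and $w_i=ay_i$ for $i\ge2$. Our choice of $a$ ensures that
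\[
a\big(1-\tfrac1{4d}\big)+2\sqrt d<a-2\sqrt d .
\]
Let $i,i'\ge2$ be distinct. If slabs $1$, $i$ and $i'$ of an interior group each contain exactly one sample point, then the last two points both have the first as their NN. Each slab has probability in $[1/n,2/n]$, so this event has probability at least $c$ for large $n$. Each interior group therefore contributes at least $cK^2$ to $\E W_n$. Since $\ell=8H\ge8mp$, there are at least $\lambda(D)\delta^{-m}/2\ge\lambda(D)n/(4K)$ interior groups. Hence $v_n\ge cK\lambda(D)$.
\end{proof}

\subsection{Proof of Lemma \ref{scales}}

\begin{proof}
Here constants may depend on the pattern, $\ell$ and $\epsilon$. We process the scales in blocks of geometrically growing length. Within a block, the jumps of the patterns are smoothed over thin strips. Between blocks, a staircase makes the map locally constant again on most of the space, including most of the old strips.

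Choose an integer $R\ge4$ such that $\eta=2/R$ satisfies $7m\eta\le\epsilon$, and put $J_k=R^k$. Let $s_j=b^{-j}/K$, and let $\mathcal D_j$ be the family of cubes of the grid $s_j\Z^m$. These grids are nested, and $g_j(u)=b^{-j}g(b^ju)$ is constant on the cubes of $\mathcal D_j$. Put
\[
G_k^*=\sum_{J_k<j\le J_{k+1}}g_j .
\]
Let $E_k$ be the set of $u$ all of whose coordinates are at distance at least $\eta s_j/J_{k+1}$ from $s_j\Z$, for every $j\in(J_k,J_{k+1}]$. Suppose $u,u'\in E_k$, and let $j$ be the first level in this range at which they lie in different cubes. Then $|u-u'|\ge\eta s_j/J_{k+1}$ and $|G_k^*(u)-G_k^*(u')|\le4Hb^{-j}$. If there is no such level, the two values agree. So $G_k^*$ is $CJ_{k+1}$-Lipschitz on $E_k$. Kirszbraun's theorem, followed by projection onto a ball, extends it from $E_k$ to a map $G_k$ on $\R^m$ with
\[
\Lip G_k\le CJ_{k+1},\qquad\|G_k\|_\infty\le2Hb^{-J_k-1}.
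\]

Let $\pi_k$ be the $\eta$-staircase of $s_{J_k}\Z^m$, with plateau $E_k'$. Define
\[
f_{-1}=0,\qquad f_k=f_{k-1}\circ\pi_k+G_k\quad(k\ge0).
\]
Since $\Lip f_k\le\frac R2\Lip f_{k-1}+CJ_{k+1}$, induction gives $\Lip f_k\le2CJ_{k+1}$. It follows that $\|f_k-f_{k-1}\|_\infty\le CJ_kb^{-J_k}$. So $f_k$ converges to a bounded map $f$, with $\|f-f_k\|_\infty\le CJ_{k+1}b^{-J_{k+1}}$. If $t=|u-u'|\in[b^{-J_{k+1}},b^{-J_k}]$, then
\[
|f(u)-f(u')|\le CJ_{k+1}t\le C't\log(1/t).
\]
Thus $f$ is log-Lipschitz.

Now let $J_k<j\le J_{k+1}$. Write $u^*$ and $u^\circ$ for the centers of the cubes of $\mathcal D_{J_{k+1}}$ and $\mathcal D_{J_k}$ that contain $u$. Call $u$ \emph{regular} if $u\in E_{k+1}'$ and $u^*\in E_k\cap E_k'$. The complement of $E_k\cap E_k'$ is a union of strips centered on hyperplanes of the grid $s_{J_{k+1}}\Z^m$, with densities summing to at most $3m\eta$. The cube centers of this grid fall in such a strip with frequency at most twice its density. So the irregular points form a $\Z^m$-periodic set of density at most $6m\eta+m\eta\le\epsilon$.

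For regular $u$,
\[
f_{k+1}(u)=f_k(u^*)+G_{k+1}(u)=f_{k-1}(u^\circ)+G_k^*(u)+G_{k+1}(u).
\]
The map $h(u)=f_{k-1}(u^\circ)+\sum_{J_k<i<j}g_i(u)$ is constant on the cubes of $\mathcal D_{j-1}$, which have side $\ell b^{-j}$. Since $b\ge8H$, for regular $u$ and large $k$ we obtain
\[
|f(u)-h(u)-g_j(u)|\le4Hb^{-j-1}+CJ_{k+2}b^{-J_{k+2}}\le b^{-j}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{matrix}}

\begin{proof}
Here constants depend only on $m$. Put
\begin{align*}
R&=P'^{1/2}P^{-1}P'^{1/2},& D&=\tr R-m-\log\det R,\\
E&=O^\top(O'-O),&\kappa&=-\tr(EP')=\tfrac12\|(O'-O)P'^{1/2}\|^2 .
\end{align*}
Then $\|EP'^{1/2}\|^2\le2\kappa$. Since $P'\succeq I$, we also have $\tr E=-\frac12\|O'-O\|^2\ge-\kappa$. As $D$ is the sum of $x-1-\log x$ over the eigenvalues $x$ of $R$,
\begin{equation}\label{stein}
\|R-I\|+\|\log R\|\le C(\sqrt D+D),\qquad\tr R\le C(1+D).
\end{equation}
Using $\nabla\Psi(M)=\Lambda O-OP^{-1}$ and $O^\top M'=(I+E)P'$, we find
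\[
\beta=\Lambda\kappa+D+\tr(P^{-1}EP')=\Lambda\kappa+D+\tr E+\tr(\Gamma EP'^{1/2}),
\]
where $\Gamma=P'^{1/2}P^{-1}-P'^{-1/2}=(R-I)P'^{-1/2}$. These two expressions give
\[
\|\Gamma\|\le\min\{\sqrt{\tr R}+\sqrt m,\ \|R-I\|\}\le C\sqrt D .
\]
Hence $\beta\ge(\Lambda-1)\kappa+D-C\sqrt{\kappa D}\ge\kappa+D/2$ once $\Lambda$ is large.

The matrix $P^{-1/2}P'P^{-1/2}$ has the same eigenvalues as $R$, so the first two inequalities of the lemma follow from \eqref{stein}. For the third, write $M'-M=(O'-O)P'+O(P'-P)$. The matrix $A$ is a contraction and $AO=OP^{-1/2}$, so
\[
\|A(M'-M)P^{-1/2}\|\le\sqrt{2\kappa\tr R}+\|R-I\|\le C(\sqrt\beta+\beta).\qedhere
\]
\end{proof}

\end{document}
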